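# On the Worst-Case Degrees of Freedom of Reduced-Rank Least Squares under Arbitrary Designs

Claude

*Autonomous unpublished manuscript*

**Abstract.** We study rank-$r$ least squares when a $p\times q$ coefficient matrix of rank at most $r$ is observed through an arbitrary linear design with independent standard Gaussian errors. We prove that the degrees of freedom and the prediction risk both exceed the number of free parameters, $r(p+q-r)$, by at most an absolute constant times $r\sqrt{pq}$. When $\min(p,q)\ge3r$, this order is attained. It is then also the exact order of the largest possible bias of Stein's divergence estimator, which is unbiased in ordinary multivariate regression. The lower bound comes from a one-way layout with missing responses and zero signal. As the layout becomes infinitely unbalanced, rank reduction turns into best subset selection among lattice paths. The degrees of freedom converge to an expected last passage time, while Stein's estimator converges to the parameter count and misses the entire cost of the search. The upper bound rests on a packing inequality for subspaces that does not involve the sample size.

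## 1 Introduction

Reduced rank regression fits a $p\times q$ coefficient matrix $B$ by least squares subject to $\operatorname{rank}(B)\le r$. In its classical form, $Y=XB+E$, all responses share one design matrix. This structure is lost when some responses are missing, have their own designs, or are measured with unequal known precisions. All these cases are covered by the model
$$y=\mathcal X(B)+\varepsilon,\qquad \varepsilon\sim N(0,I_n),\tag{1}$$
where $\mathcal X:\mathbb R^{p\times q}\to\mathbb R^n$ is linear. We have scaled the error variance to one. Transposing $B$ if necessary, we take $p\ge q>r\ge1$. We write $N=r(p+q-r)$ for the number of free parameters, and $c,C$ for positive absolute constants.

For the classical model, Mukherjee, Chen, Wang and Zhu (2015) computed Stein's estimator of the degrees of freedom. When $X$ has rank $p$, it equals
$$N+2\sum_{k\le r<l}\frac{d_l^2}{d_k^2-d_l^2},\tag{2}$$
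where the $d_k$ are the singular values of the least squares fit. By analogy with best subset selection, they interpreted the second term as the price of searching for latent factors. They also suggested extending the approach to other reduced rank models. Candès, Sing-Long and Trzasko (2013) obtained related formulas, and Hansen (2018) and Mazumder and Weng (2020) completed the proof that (2) is unbiased.

Much less is known under (1). The risk bounds of Bunea, She and Wegkamp (2011) use a common design, and those of Candès and Plan (2011) use restricted isometry. The closest work that we know of is that of Law, Ritov, Zhang and Zhu (2021). With no condition on the design, they bound the prediction error of rank-constrained least squares by $r(p+q)$ times a logarithmic factor. Bounds of this form do not identify the leading constant, and so cannot isolate the price of the search. Hansen and Sokol (2014), Tibshirani (2015) and Mikkelsen and Hansen (2018) show that Stein's estimator can be biased when the fit has jumps. Their results do not give the size of this bias for rank constraints.

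In this paper we determine the worst-case order of both the price of the search and the bias. If $\operatorname{rank}(B)\le r$, the degrees of freedom and the risk are at most $N+Cr\sqrt{pq}$ for every design, and the bias is at most $Cr\sqrt{pq}$. For $q\ge3r$, a single family of designs attains all three bounds, up to the value of $C$. In the limit of that family, the analogy with best subset selection becomes an identity, and the second term of (2) disappears from Stein's estimator.

Section 2 recalls the definition of the degrees of freedom, and Section 3 places (1) in a class of bilinear models. Section 4 states the upper bound, and Section 5 gives the inequalities behind it. Section 6 presents the example, and Section 7 concludes. Proofs are in the Appendix.

## 2 Degrees of freedom

Let $y=\mu+\varepsilon$, and let $\hat\mu(y)$ be a point nearest to $y$ in a closed semialgebraic cone $\mathcal M\subset\mathbb R^n$. The degrees of freedom (Efron, 2004) and the risk are
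$$df=\sum_i\operatorname{cov}(\hat\mu_i,y_i)=E\langle\varepsilon,\hat\mu-\mu\rangle,\qquad \mathrm{Risk}=E\|\hat\mu-\mu\|^2 .$$
The function
$$\Phi(y)=\max_{x\in\mathcal M}\{\langle y,x\rangle-\|x\|^2/2\}=\{\|y\|^2-\operatorname{dist}(y,\mathcal M)^2\}/2$$
is convex and semialgebraic, so it is smooth outside a closed null set. Outside that set, $\hat\mu=\nabla\Phi$, and the estimator of Stein (1981) is $\widehat{df}=\operatorname{div}\hat\mu=\Delta\Phi$.

The distributional Laplacian of $\Phi$ is a nonnegative measure $\nu$, whose absolutely continuous part has density $\widehat{df}$. Let $\phi$ be the standard normal density on $\mathbb R^n$. Since $\|\hat\mu\|\le\|y\|$, integration by parts gives
$$df=\int\phi(y-\mu)\,\nu(dy)\ \ge\ E\,\widehat{df},\tag{3}$$
as in Hansen and Sokol (2014). Equality holds exactly when $\nu$ has no singular part.

Because $\mathcal M$ is a cone, $\langle y,\hat\mu\rangle=\|\hat\mu\|^2=2\Phi(y)$. Hence
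$$df=\mathrm{Risk}=2E\Phi(\varepsilon)\quad\text{when }\mu=0.\tag{4}$$

## 3 A class of bilinear estimators

Let $A(\theta)$ be a nonzero matrix with $n$ rows whose entries are affine functions of $\theta\in\mathbb R^m$, with $m\ge1$. The associated *bilinear model* $\mathcal M$ is the closure of the set of all vectors $A(\theta)\beta$.

Let $s$ be the largest rank of $A(\theta)$. We can choose $s$ columns that form a basis of its range for all $\theta$ in a dense open set. Deleting the other columns does not change $\mathcal M$, so we assume that $A(\theta)$ is $n\times s$.

Let $\mathcal P$ be the closure of the set of orthogonal projections onto the range of $A(\theta)$, over those $\theta$ for which the rank is $s$. This is a compact set of projections of rank $s$, and
$$\mathcal M=\bigcup_{P\in\mathcal P}\operatorname{range}(P),\qquad \hat\mu=\hat Py,\qquad \hat P\in\arg\max_{P\in\mathcal P}\|Py\|.\tag{5}$$

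Reduced rank estimation under (1) is a special case. The matrices $U[I_r,\Theta]$, with $U$ of size $p\times r$ and $\Theta$ of size $r\times(q-r)$, are dense among those of rank at most $r$. Taking $\theta=\operatorname{vec}(\Theta)$ and $\beta=\operatorname{vec}(U)$ gives
$$m=r(q-r),\qquad s\le rp.\tag{6}$$
The closure only ensures that fitted values exist. If $\mathcal X$ is one-to-one, the image of the matrices of rank at most $r$ is already closed, and $s=rp$. The class also contains reduced rank models with several sets of regressors (Velu, 1991), one of the extensions proposed by Mukherjee et al. (2015).

## 4 Degrees of freedom under an arbitrary design

Put
$$\omega=\sqrt{m(s+m)},\qquad h=m\{1+\log(1+s/m)\}.$$
Since $(1+\log u)^2\le C\sqrt u$ for $u\ge1$, we have $m\le h\le h^2/m\le C\omega$.

**Theorem 4.1.** *Consider any bilinear model, and let $y\sim N(\mu,I_n)$ and $\delta=\operatorname{dist}(\mu,\mathcal M)$. Then*
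$$s\le E\,\widehat{df}\le df\le s+C(\omega+\delta\sqrt h),$$
$$\mathrm{Risk}\le\delta^2+s+C(\omega+\delta\sqrt h).$$

Under (6), $s\le N$ and $\omega\le r\sqrt{2pq}$. The case $\delta=0$ therefore gives the following.

**Corollary 4.2.** *For every design in (1) and every $B$ of rank at most $r$,*
$$df\le N+Cr\sqrt{pq},\qquad \mathrm{Risk}\le N+Cr\sqrt{pq},\qquad 0\le df-E\,\widehat{df}\le Cr\sqrt{pq}.$$

In particular, the risk is at most $N(1+C\sqrt{q/p})$. No logarithm appears, and the leading constant tends to one as $p/q\to\infty$, however poorly conditioned the design is.

By (5), the problem is to control the variables $\|P\varepsilon\|^2$, each of which is $\chi^2_s$, uniformly over $\mathcal P$. We do this in two steps:

1. Bound the number of well separated projections in $\mathcal P$.
2. Bound the fluctuation among nearby projections, using the algebraic degree of the map $\theta\mapsto Py$.

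## 5 Complexity of the family of projections

The first step is the main ingredient.

**Theorem 5.1.** *Let $0<\eta^2\le8s$. If $P_1,\dots,P_K\in\mathcal P$ satisfy $\|P_i-P_j\|_F>\eta$ for all $i\ne j$, then*
$$K\le(8s/\eta^2)^m .$$

The diameter of $\mathcal P$ is at most $\sqrt{2s}$, and the bound depends only on $m$ and the relative scale $\eta/\sqrt s$. In this respect it resembles the packing lemma of Haussler (1995), with subspaces in place of sets.

The idea of covering this family of projections is due to Law et al. (2021). For our purpose it is essential that no further dimension enters the bound. Even a bound of the form $(Cs/\eta)^m$ would introduce a logarithm into Theorem 4.1.

For the second step, fix $u,v\in\mathbb R^n$ and define
$$Z_{u,v}(\varepsilon)=\sup_{P\in\mathcal P}\frac{|\langle\varepsilon,Pu-v\rangle|}{\|Pu-v\|},$$
with $0/0=0$. This is a 1-Lipschitz function of $\varepsilon$.

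**Proposition 5.2.** *For all $u$ and $v$, $E\,Z_{u,v}(\varepsilon)^2\le Ch$.*

Together, the two steps give the required uniform bound.

**Theorem 5.3.** *In every bilinear model,*
$$E\sup_{P\in\mathcal P}\big|\|P\varepsilon\|^2-s\big|\le C\omega .$$

## 6 A design that attains the bounds

For $t\ge1$, consider
$$y_{ij}=t^{ij}\,b_{ij}+\varepsilon_{ij},\qquad 1\le i\le p,\quad1\le j\le q.\tag{7}$$
For integer $t$, this is a one-way layout with $p$ groups in which response $j$ is recorded on $t^{2ij}$ members of group $i$. The $y_{ij}$ are the cell means, scaled to unit variance. The case $t=1$ is the classical model.

Order the cells by $(i,j)\le(i',j')$ if $i\le i'$ and $j\le j'$. A chain is then a subset of a lattice path that moves down and to the right, and an antichain is a set of pairwise incomparable cells. Let $\mathcal S$ be the collection of maximal sets containing no antichain of $r+1$ cells. By Dilworth's theorem, these are the maximal unions of $r$ chains. Write $y_S$ for $y$ with its entries outside $S$ set to zero, and put
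$$G=E\max_{S\in\mathcal S}\sum_{(i,j)\in S}\varepsilon_{ij}^2 .$$
This is the expected last passage time for $r$ paths with $\chi_1^2$ weights.

**Theorem 6.1.** *Every $S\in\mathcal S$ has $N$ cells. Fix $p,q,r$ and let $t\to\infty$ in (7). For almost every $y$, the rank-$r$ fit converges to $y_{\hat S}$, where $\hat S$ maximizes $\|y_S\|$ over $\mathcal S$. If $B=0$, then*
$$df=\mathrm{Risk}\to G,\qquad E\big|\widehat{df}-N\big|\to0 .$$

The underlying degeneration of the rank constraint into a union of coordinate subspaces is known in commutative algebra (Sturmfels, 1990; Herzog and Trung, 1992). We derive the real, local form that we need directly.

**Theorem 6.2.** *If $p\ge q\ge3r$, then $G-N\ge c\,r\sqrt{pq}$. Along any sequence with $r/q\to0$,*
$$\liminf\frac{G-N}{r\sqrt{pq}}\ \ge\ \begin{cases}2&\text{if }p=q,\\ 2\sqrt2&\text{if }p/q\to\infty.\end{cases}$$

**Corollary 6.3.** *Let $p\ge q\ge3r$. Take the supremum, over all $n$, all designs in (1) and all $B$ of rank at most $r$, of any one of*
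$$df-N,\qquad \mathrm{Risk}-N,\qquad df-E\,\widehat{df}.$$
*This supremum lies between $c\,r\sqrt{pq}$ and $C\,r\sqrt{pq}$. Moreover, in (7) with $t$ large enough, no statistic is unbiased for $df$ at all $B\in\mathbb R^{p\times q}$.*

The smallest case of Theorem 6.1 already shows the effect. For $p=q=2$, $r=1$ and $B=0$, the classical model has $df=E\,\widehat{df}=2+\pi/2\approx3.57$. As $t\to\infty$, the fit keeps both diagonal entries and the off-diagonal entry of larger magnitude. Then $df\to3+2/\pi\approx3.64$, while $E\,\widehat{df}\to3$. The search costs slightly more than before, but its whole cost has moved into the singular part of $\nu$.

For large square matrices with $r/q\to0$, we have $N\sim2rq$ and $G\ge(4-o(1))rq$. With $t$ large enough for each size, Stein's estimator therefore recovers asymptotically at most half of the degrees of freedom.

The example also shows that the classical design is not the most expensive one at $B=0$. There $df\le rE d_1^2\le r\{(\sqrt p+\sqrt q)^2+1\}$, so $df-N\le(2+o(1))r\sqrt{pq}$ as $r/q\to0$. If also $p/q\to\infty$, the limiting price under (7) is asymptotically at least $\sqrt2$ times as large.

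## 7 Concluding remarks

The two main features of formula (2) behave differently beyond the classical model. The bound of order $r\sqrt{pq}$ on the price of the search holds for every design, provided the fitted rank is at least the true rank. Unbiasedness can fail by the whole of that price.

Several questions remain. We have not found the best constant in Corollary 6.3, or the exact order when $r$ is close to $q$. The design (7) is extremely unbalanced, and the size of the bias under moderate imbalance is not determined here. Finally, our results concern the global least squares solution, and it would be useful to have analogues for the output of iterative algorithms.

## Appendix

### Proof of Theorem 5.1

We attach to each $P_i$ a large subspace of a common finite-dimensional space, and show that these subspaces are linearly independent.

The separation is strict, so after a small perturbation we may assume that $P_i$ projects onto the range of a matrix $A(\theta_i)$ of rank $s$. Put $\alpha=\eta^2/(8s)\in(0,1]$.

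Let $w(\theta)\in\bigwedge^s\mathbb R^n$ be the exterior product of the columns of $A(\theta)$. Its coordinates are the maximal minors of $A(\theta)$, which are polynomials of degree at most $s$. Let $\mathcal R_L$ be the span of all products of $L$ such minors, and let $H(L)=\dim\mathcal R_L$. Then
$$\mathcal E_L=\operatorname{span}\{w(\theta)^{\otimes L}:\theta\in\mathbb R^m\}$$
also has dimension $H(L)$.

The function $H$ is the Hilbert function of a graded algebra generated by finitely many elements of degree one. It therefore agrees with a polynomial for large $L$. Since $1\le H(L)\le\binom{sL+m}{m}$, this polynomial has some degree $m'\le m$. With $J=\lfloor\alpha L\rfloor$, we obtain
$$H(L)/H(J)\to\alpha^{-m'}\le\alpha^{-m}\qquad(L\to\infty).\tag{8}$$

*The subspaces are large.* Let $F_i\subset\mathcal E_L$ be spanned by the partial derivatives of $w(\theta)^{\otimes L}$ at $\theta_i$ of orders $0,\dots,sJ$. Its dimension is the rank of the map sending an element of $\mathcal R_L$ to its Taylor polynomial of order $sJ$ at $\theta_i$.

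Choose a minor $f_0$ with $f_0(\theta_i)\ne0$. A nonzero $f\in\mathcal R_J$ has degree at most $sJ$, so it vanishes at $\theta_i$ to order at most $sJ$. The same is true of $f_0^{L-J}f\in\mathcal R_L$. The Taylor map is thus injective on $f_0^{L-J}\mathcal R_J$, and
$$\dim F_i\ge H(J).\tag{9}$$

*The subspaces are nearly orthogonal.* For $\tau>0$, let
$$D_i=P_i+e^{-\tau}(I-P_i),\qquad \bar D_i=\big(\textstyle\bigwedge^sD_i\big)^{\otimes L}.$$
An orthonormal eigenbasis of $P_i$ induces one of $\bar D_i$. A basis element has eigenvalue $e^{-\tau k}$, where $k$ counts those of its $sL$ factors that lie in $\ker P_i$.

By the product rule, each derivative defining $F_i$ is a sum of terms in which at most $sJ$ factors are differentiated. The remaining factors are columns of $A(\theta_i)$ and lie in the range of $P_i$. Hence $F_i$ is contained in the span of the eigenvectors with $k\le sJ$, and $\|\bar D_i^{-1}x\|\le e^{\tau s\alpha L}\|x\|$ for $x\in F_i$. For unit vectors $x\in F_i$ and $x'\in F_j$, it follows that
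$$|\langle x,x'\rangle|=\big|\langle\bar D_i^{-1}x,\ \bar D_i\bar D_j\,\bar D_j^{-1}x'\rangle\big|\le\Big\{e^{2\tau s\alpha}\,\big\|\textstyle\bigwedge^s(D_iD_j)\big\|_{\rm op}\Big\}^L.\tag{10}$$

The last norm is the product of the $s$ largest singular values of
$$D_iD_j=I-\tau(2I-P_i-P_j)+O(\tau^2).$$
It equals $1-\tau\gamma+O(\tau^2)$, where $\gamma$ is the sum of the $s$ smallest eigenvalues of $2I-P_i-P_j$. Let $R$ project onto $s$ corresponding orthonormal eigenvectors. For $i\ne j$,
$$\gamma=\operatorname{tr}R(2I-P_i-P_j)=\tfrac12\big(\|R-P_i\|_F^2+\|R-P_j\|_F^2\big)\ge\tfrac14\|P_i-P_j\|_F^2>2s\alpha .$$

We may therefore fix $\tau$, independent of $L$, so that the expression in braces in (10) is less than one for every pair $i\ne j$. For large $L$, all the inner products in (10) are then below $1/K$, and the sum $F_1+\dots+F_K$ is direct. By (9), $KH(J)\le H(L)$, and (8) completes the proof. ∎

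### Proof of Proposition 5.2

We use two facts from algebraic geometry.

* A system of $s+m$ equations in $(\beta,\theta)\in\mathbb C^s\times\mathbb C^m$, each of degree at most one in $\beta$ and at most two in $\theta$, has at most $2^m\binom{s+m}{m}$ isolated solutions. This is the multihomogeneous Bézout bound (Morgan and Sommese, 1987).
* On an irreducible affine variety of dimension $m$ and degree $D$, the polynomials of degree at most $L$ restrict to a space of dimension at most $D\binom{L+m}{m}$ (Chardin, 1989).

Let $\Gamma\subset\mathbb C^{m+n}$ be the Zariski closure of the graph of
$$x(\theta)=A(\theta)\{A(\theta)^\top A(\theta)\}^{-1}A(\theta)^\top u-v,$$
taken over the complex $\theta$ for which the inverse exists. It is irreducible of dimension $m$. Any $m$ generic affine hyperplanes $\{\ell_k=0\}$ meet it in $\deg\Gamma$ distinct points, all on the graph itself. These points give isolated solutions of
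$$A(\theta)^\top\{A(\theta)\beta-u\}=0,\qquad \ell_k\big(\theta,A(\theta)\beta-v\big)=0\quad(k=1,\dots,m).$$
Thus $\deg\Gamma\le2^m\binom{s+m}{m}\le e^{Ch}$.

Take $L=\lceil h\rceil$, and let $d$ be the dimension of the span of $\{(Pu-v)^{\otimes L}:P\in\mathcal P\}$. Limit points of $\mathcal P$ do not enlarge this span. Hence $d$ is the dimension of the space of forms of degree $L$ restricted to the real points $x(\theta)$, and
$$d\le\deg\Gamma\cdot\binom{L+m}{m}\le e^{CL}.$$

We finish with a moment argument in the spirit of Barvinok (2002). Let $\mathrm{He}_L$ be the monic Hermite polynomial for the standard normal law. For unit vectors $x,x'$,
$$E\,\mathrm{He}_L(\langle\varepsilon,x\rangle)\mathrm{He}_L(\langle\varepsilon,x'\rangle)=L!\,\langle x^{\otimes L},x'^{\otimes L}\rangle .$$
As $x$ ranges over the normalized nonzero vectors $Pu-v$, the polynomials $\mathrm{He}_L(\langle\cdot,x\rangle)$ therefore span a space of dimension $d$, and each has mean square $L!$. Let $g_1,\dots,g_d$ be an orthonormal basis of this space. By the Cauchy–Schwarz inequality,
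$$\sup_x\mathrm{He}_L(\langle\varepsilon,x\rangle)^2\le L!\sum_kg_k(\varepsilon)^2 .$$

All zeros of $\mathrm{He}_L$ lie in $[-2\sqrt L,2\sqrt L]$, so $|\mathrm{He}_L(z)|\ge(|z|-2\sqrt L)_+^L$. Consequently
$$E(Z_{u,v}-2\sqrt L)_+^{2L}\le L!\,d\le(CL)^L,$$
which gives $EZ_{u,v}^2\le Ch$. ∎

### Proof of Theorem 5.3

Let $\varepsilon'$ be an independent copy of $\varepsilon$. For symmetric $Q$,
$$\varepsilon^\top Q\varepsilon-\operatorname{tr}Q=E\{(\varepsilon+\varepsilon')^\top Q(\varepsilon-\varepsilon')\mid\varepsilon\}.$$
The vectors $(\varepsilon\pm\varepsilon')/\sqrt2$ are independent and standard normal. Over any bounded set of symmetric matrices, this gives the usual decoupling inequality
$$E\sup_Q|\varepsilon^\top Q\varepsilon-\operatorname{tr}Q|\le2E\sup_Q|\varepsilon'^\top Q\varepsilon|.\tag{11}$$
It thus suffices to bound $E\sup_{P}|\varepsilon'^\top P\varepsilon|$.

*Large scales.* Let $\eta_j=2^{-j}\sqrt{8s}$, and let $\mathcal N_j$ be a maximal subset of $\mathcal P$ with pairwise Frobenius distances greater than $\eta_j$. It is an $\eta_j$-net, and $|\mathcal N_j|\le4^{jm}$ by Theorem 5.1. Let $j_*$ be the least $j\ge0$ with $\eta_j^2\le m$, so that $j_*m\le Ch$.

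If $\|Q\|_{\rm op}\le1$, $\|Q\|_F\le\eta$ and $|\lambda|\le1/2$, then
$$Ee^{\lambda\varepsilon'^\top Q\varepsilon}=\det(I-\lambda^2Q^2)^{-1/2}\le e^{\lambda^2\eta^2}.$$
The expected maximum of $|\varepsilon'^\top Q\varepsilon|$ over $K$ such matrices is therefore at most $C(\eta\sqrt{\log2K}+\log2K)$.

A difference of two orthogonal projections has operator norm at most one. Linking each point of $\mathcal N_j$ to a nearest point of $\mathcal N_{j-1}$, and noting that $\mathcal N_0$ is a single point, we obtain
$$E\max_{R\in\mathcal N_{j_*}}|\varepsilon'^\top R\varepsilon|\le\sqrt s+C\sum_{j=1}^{j_*}\big(\eta_{j-1}\sqrt{jm}+jm\big)\le C\big(\sqrt{sm}+h^2/m\big)\le C\omega.\tag{12}$$

*Small scales.* For $R\in\mathcal N_{j_*}$, define
$$\mathcal C_R=\{P\in\mathcal P:\|P-R\|_F^2\le m\},\qquad\rho_R(u)=\sup_{P\in\mathcal C_R}\|(P-R)u\|.$$
The sets $\mathcal C_R$ cover $\mathcal P$, and each $\rho_R$ is convex and 1-Lipschitz. By definition,
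$$\sup_{P\in\mathcal C_R}|\varepsilon'^\top(P-R)u|\le\rho_R(u)\,Z_{u,Ru}(\varepsilon').\tag{13}$$

To bound $\rho_R(\varepsilon)$, we use the identity
$$(P-R)^2=(I-R)(P-R)(I-R)-R(P-R)R.$$
By Jensen's inequality, replacing $\varepsilon$ and $\varepsilon'$ by their images under a fixed orthogonal projection cannot increase $E\sup_{\mathcal C_R}|\varepsilon'^\top(P-R)\varepsilon|$. Apply (11) to the matrices $(P-R)^2$, whose traces are at most $m$. Then apply (13) and Proposition 5.2 conditionally on $\varepsilon$. This yields
$$E\rho_R(\varepsilon)^2\le m+4E\sup_{P\in\mathcal C_R}|\varepsilon'^\top(P-R)\varepsilon|\le m+C\sqrt h\,E\rho_R(\varepsilon).$$
Hence $E\rho_R(\varepsilon)\le C\sqrt h$.

By Gaussian concentration, the expected maximum of $K$ 1-Lipschitz functions exceeds their largest mean by at most $\sqrt{2\log K}$. Since $\log|\mathcal N_{j_*}|\le Ch$, we get
$$E\max_R\rho_R(\varepsilon)\le C\sqrt h,\qquad E\big\{\max_RZ_{\varepsilon,R\varepsilon}(\varepsilon')\mid\varepsilon\big\}\le C\sqrt h .$$
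It now follows from (13) that
$$E\max_R\sup_{P\in\mathcal C_R}|\varepsilon'^\top(P-R)\varepsilon|\le Ch\le C\omega .$$
Adding (12) completes the proof. ∎

### Proof of Theorem 4.1

Suppose that $\Phi$ is smooth near $y$, and hold $\hat P=\hat P(y)$ fixed. By (5), $\Phi(z)\ge\|\hat Pz\|^2/2$ for all $z$, with equality at $z=y$. Thus $\nabla^2\Phi(y)\succeq\hat P$, and $\widehat{df}\ge s$ almost everywhere. Together with (3), this proves the first two inequalities.

Choose $P_0\in\mathcal P$ such that $b_0=(I-P_0)\mu$ has norm $\delta$. Put
$$b=(I-\hat P)\mu,\qquad Z=Z_{\mu,\mu}(\varepsilon),\qquad \Xi=\sup_{P\in\mathcal P}\big|\|P\varepsilon\|^2-s\big|.$$
Expanding $\|(I-\hat P)y\|^2\le\|(I-P_0)y\|^2$ gives
$$\|b\|^2\le\delta^2+2\langle\varepsilon,b_0-b\rangle+2\Xi\le\delta^2+2Z(\delta+\|b\|)+2\Xi.\tag{14}$$
Hence $\|b\|\le\delta+2Z+\sqrt{2\Xi}$, and
$$Z\|b\|\le\delta Z+3Z^2+\Xi.\tag{15}$$

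Now $\hat\mu-\mu=\hat P\varepsilon-b$ is an orthogonal decomposition, so
$$\langle\varepsilon,\hat\mu-\mu\rangle\le s+\Xi+Z\|b\|,\qquad\|\hat\mu-\mu\|^2\le s+\Xi+\|b\|^2 .$$
Substitute (14) and (15), and take expectations using Proposition 5.2 and Theorem 5.3. ∎

### Proof of Theorem 6.1

Let $\mathcal M_t=\{(t^{ij}b_{ij}):\operatorname{rank}(B)\le r\}$, and let $\mathcal M_\infty$ be the set of matrices supported on some $S\in\mathcal S$. We use the same subscripts for $\Phi$, $\nu$ and $\widehat{df}$.

*Step 1: convergence of the models.* The antichains $T$ of $r+1$ cells are exactly the antidiagonals of the square submatrices of order $r+1$. In the corresponding minor of $(t^{-ij}x_{ij})$, the antidiagonal term has strictly the largest power of $t$, by the rearrangement inequality. After normalization, $\mathcal M_t$ is therefore the common zero set of
$$f_{T,t}(x)=\prod_{e\in T}x_e+t^{-1}\tilde f_T(x,t^{-1}),$$
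where the $\tilde f_T$ are polynomials. Every limit of points of $\mathcal M_t$ thus belongs to $\mathcal M_\infty$.

Conversely, suppose that the support of $x$ is a full lattice path from $(1,1)$ to $(p,q)$. Each step of the path introduces one new row or column. We can therefore choose $u_i,v_j,\xi_i,\zeta_j$ so that $u_iv_j=x_{ij}$ and $\xi_i+\zeta_j=ij$ on the path.

Put $\psi(i,j)=ij-\xi_i-\zeta_j$. If the path leaves row $i$ in column $c_i$, then $\psi(i+1,j)-\psi(i,j)=j-c_i$. This difference is positive above the path and negative below it, so $\psi<0$ off the path. The matrices $(u_iv_jt^{\psi(i,j)})$ come from matrices $B$ of rank one, and they converge to $x$.

By approximation, every matrix supported on a chain is such a limit. Adding $r$ of them shows that every point of $\mathcal M_\infty$ is a limit of points of $\mathcal M_t$.

It follows that $\Phi_t\to\Phi_\infty$ pointwise, and that limits of nearest points are nearest points. The maximizer $\hat S$ is unique for almost every $y$, which proves the convergence of the fit. At $B=0$, (4) and dominated convergence give $df=\mathrm{Risk}\to G$.

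*Step 2: local flatness.* Let $x^\circ$ have support exactly $S\in\mathcal S$. By maximality, for each $e\notin S$ there is an antichain $T_e\subset S\cup\{e\}$ of $r+1$ cells that contains $e$. Consider the equations $f_{T_e,t}=0$ for $e\notin S$. At $x=x^\circ$ and $t^{-1}=0$, their Jacobian with respect to $(x_e)_{e\notin S}$ is diagonal and invertible.

By the analytic implicit function theorem, for large $t$ their solutions in a fixed neighborhood of $x^\circ$ form the graph of an analytic map $g_t$ over a ball in $\mathbb R^S$. Moreover, $g_t$ and its first two derivatives tend to zero uniformly.

By Step 1, this neighborhood meets $\mathcal M_t$ for large $t$. The matrices of rank exactly $r$ form a manifold of dimension $N$, dense among those of rank at most $r$. The graph therefore contains a manifold of dimension $N$, and $|S|\ge N$.

On the other hand, $S$ has at most $r$ cells on each line $i+j=\text{const}$. Summing over these lines gives $|S|\le pq-(p-r)(q-r)=N$. Thus $|S|=N$, and $\mathcal M_t$ contains an open part of the graph. By analyticity, all the $f_{T,t}$ vanish on the whole graph. So $\mathcal M_t$ coincides with the graph in the neighborhood.

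*Step 3: the divergence away from the coordinate hyperplanes.* Let $O$ be the set of matrices with no zero entry. Take a sequence $t\to\infty$ and points $y_t\to y\in O$ near which $\Phi_t$ is smooth. Along a subsequence, the fitted values converge to some $y_S$, whose support is exactly $S$.

By Step 2, for data $z$ near $y_t$ the fit has the form $(w,g_t(w))$, where
$$w-z_S+Dg_t(w)^\top\{g_t(w)-z_{S^c}\}=0 .$$
Differentiating in $z$ shows that the Jacobian of the fit at $y_t$ tends to the projection onto $\mathbb R^S$, which has trace $N$. Hence $\widehat{df}_t\to N$ in essential supremum on every compact subset of $O$.

*Step 4: the remaining mass.* We first show that $\nu_\infty(O^c)=0$. Let $\chi$ and $\kappa$ be nonnegative, smooth and compactly supported on $\mathbb R^{p\times q}$ and $\mathbb R$, respectively, with $\kappa(0)=1$. Since $|\partial_e\Phi_\infty|\le|y_e|$ almost everywhere,
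$$\int\chi(y)\kappa(y_e/\tau)\,\nu_\infty(dy)=-\int\nabla\{\chi(y)\kappa(y_e/\tau)\}\cdot\nabla\Phi_\infty(y)\,dy=O(\tau).$$
Letting $\tau\to0$ gives $\nu_\infty\{y_e=0\}=0$ for each cell $e$.

Now let $\chi$ be smooth and compactly supported in $O$, with $0\le\chi\le1$. By Step 1,
$$\int\chi\phi\,d\nu_t=\int\Phi_t\,\Delta(\chi\phi)\,dy\ \to\ \int\chi\phi\,d\nu_\infty .$$
By (3) and (4), the same convergence holds with $\chi$ replaced by one. Since $\widehat{df}_t\,dy\le d\nu_t$, Step 3 gives
$$\limsup_{t\to\infty}E|\widehat{df}_t-N|\le\int(1-\chi)\phi\,d\nu_\infty+N\int(1-\chi)\phi\,dy .$$
The right side tends to zero as $\chi$ increases to the indicator of $O$. ∎

### Proof of Theorem 6.2

Give cell $(i,j)$ the weight $\varepsilon_{ij}^2$. A lattice path across an $a\times k$ block has $a+k-1$ cells. Let $e(a,k)$ be the expected weight of the heaviest such path, minus $a+k-1$. We claim that, whenever $M\ge r$, $aM\le p$ and $kM\le q$,
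$$G-N\ge r(M-r+1)\,e(a,k).\tag{16}$$

Divide the first $aM$ rows and $kM$ columns into an $M\times M$ array of $a\times k$ blocks. Select the heaviest path in each of the blocks
$$(i+r-1-j,\ i+j),\qquad1\le i\le M-r+1,\quad0\le j\le r-1.$$
For each $j$, the selected cells form a chain. We can therefore extend their union, by a fixed rule, to a member $S$ of $\mathcal S$.

The extension adds no cell inside these blocks. Indeed, such a cell would be incomparable with some selected cell of its own block. These two cells, together with one selected cell from each of the other $r-1$ blocks with the same $i$, would form an antichain of size $r+1$. The added cells are thus chosen independently of their weights, and each contributes one in expectation. Since $|S|=N$, this proves (16).

For the first assertion, take $k=2$, $M=\lfloor q/2\rfloor$ and $a=\lfloor p/M\rfloor$. Then $a\ge\max(2,p/q)$ and $M-r+1\ge q/6$. Comparing only the two extreme paths in a block gives
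$$e(a,2)\ge\tfrac12E|W-W'|\ge c\sqrt a,$$
where $W,W'$ are independent $\chi^2_{a-1}$ variables. The last step uses $E|V|\ge(EV^2)^{3/2}/(EV^4)^{1/2}$. Now (16) yields $G-N\ge c\,r\sqrt{pq}$.

Next let $p=q$ and $r/q\to0$. Fix $k$, and take $a=k$ and $M=\lfloor q/k\rfloor$. By (16), the lower limit in the theorem is at least $e(k,k)/k$. The heaviest path weight is a convex function of the weights, and the average of two independent $\chi_1^2$ variables is standard exponential. Replacing the weights by standard exponential ones therefore cannot increase $e(k,k)$. For exponential weights, the heaviest path across a $k\times k$ block has weight $(4+o(1))k$ almost surely (Rost, 1981). Fatou's lemma gives $\liminf_k e(k,k)/k\ge2$.

Finally, let $p/q\to\infty$ and $r/q\to0$. Fix $k$, and take $M=\lfloor q/k\rfloor$ and $a=\lfloor p/M\rfloor\to\infty$. The weights have mean one and variance two. The heaviest path weight, centered at $a$ and divided by $\sqrt{2a}$, converges in law to the largest eigenvalue $\Lambda_k$ of a $k\times k$ Gaussian unitary matrix with entries of unit variance (Glynn and Whitt, 1991; Baryshnikov, 2001).

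Doob's inequality, applied to the centered partial sums in each column, bounds the second moments of these normalized weights. Hence $e(a,k)/\sqrt{2a}\to E\Lambda_k$. By (16), the lower limit is at least $\sqrt2\,E\Lambda_k/\sqrt k$, which tends to $2\sqrt2$ as $k\to\infty$. ∎

### Proof of Corollary 6.3

The upper bounds are Corollary 4.2. Under (7) with $B=0$, all three quantities tend to $G-N$ by Theorem 6.1, and Theorem 6.2 gives the lower bounds.

In particular, for large $t$ the inequality in (3) is strict, so $\nu_t$ has a singular part. Suppose that $T(y)$ were unbiased for $df$ at every $B$. The design (7) is invertible, so
$$\int\phi(y-\mu)\,T(y)\,dy=\int\phi(y-\mu)\,\nu_t(dy)\qquad\text{for all }\mu\in\mathbb R^{p\times q}.$$
Uniqueness of the two-sided Laplace transform would give $\nu_t(dy)=T(y)\,dy$, a contradiction. ∎
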